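# How Many Smoothing Factors Does a Radial-Basis-Function Network Need?

Claude

*Autonomous unpublished manuscript*

A radial-basis-function (RBF) network whose kernel has nonzero integral is a universal approximator in $L^p(\mathbb R^r)$ even if all of its nodes share one smoothing factor. We drop the condition on the integral and ask how many distinct smoothing factors are needed to achieve universality whenever unrestricted smoothing factors achieve it.

For exponentially decaying kernels, $r\ge 2$, and $1<p<\infty$, we prove that one factor is always enough if and only if $p\ge 2-2/r$. For every $p$, $r-1$ factors are enough, and for $p$ near 1 this number cannot be reduced. The number needed is exactly $\lceil (r-1)(2/p-1)\rceil$ for $4/3\le p<2$. For $1<p<4/3$ the same formula holds up to an error that does not depend on the dimension.

## 1 Introduction

An RBF network with $r$ inputs, one hidden layer, and kernel $K:\mathbb R^r\to\mathbb R$ computes a function

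$$\sum_{i=1}^M w_i\,K\!\left(\frac{x-z_i}{\sigma_i}\right)\tag{1.1}$$

with weights $w_i\in\mathbb R$, centroids $z_i\in\mathbb R^r$, and smoothing factors $\sigma_i>0$. Park and Sandberg (1991) showed that if $\int K\neq0$, then under mild regularity conditions the functions 1.1 with $\sigma_1=\cdots=\sigma_M$ are dense in $L^p(\mathbb R^r)$ for $1\le p<\infty$. They stressed two features of this theorem: the nodes share a smoothing factor, and $K$ need not be radially symmetric.

This suggests that sharing the smoothing factor might never cost universality. Their proof does not decide the matter, because it turns $K$ into an approximate identity. That is impossible when $\int K=0$, as it is for wavelets and for derivatives of gaussians. Suppose, then, that the full family 1.1 is dense in $L^p(\mathbb R^r)$. Does it remain dense if each network may use only one value of $\sigma_i$? If not, how many values must be allowed? As in Park and Sandberg's theorem, the values may depend on the target and on the accuracy.

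We show that sharing can destroy universality, even for a gaussian multiplied by a polynomial of degree four in three variables. The loss is limited, however. For exponentially decaying kernels, a number of factors that depends only on $r$ and $p$ always restores universality, and for fixed $p\in(1,2)$ the least such number grows linearly with $r$. Radial symmetry, which plays no role when $\int K\ne0$, becomes decisive: an exponentially decaying kernel that is radial with respect to any norm needs only one factor.

Section 2 contains the statements and proofs, with the count given in Theorem 3. Section 3 compares the results with earlier work, of which the closest is Park and Sandberg (1993).

## 2 Main Results

Throughout this section $r\ge2$, $1<p<\infty$, and $1/p+1/q=1$. We put

$$\gamma=(r-1)\left(\frac2p-1\right)=(r-1)\left(1-\frac2q\right),\qquad \Delta_p=\sum_{l\ge2}\max\left(0,\,1-\frac{2l}{q}\right)$$

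Thus $\Delta_p=0$ for $p\ge4/3$, $\Delta_p\le1$ for $p\ge 9/8$, and always $\Delta_p<q/4$.

Kernels and targets are real, while the elements of $L^q$ used as functionals may be complex. We write $\hat f(\xi)=\int e^{-ix\cdot\xi}f(x)\,dx$, $D=-i\nabla$, $K_\sigma=\sigma^{-r}K(\cdot/\sigma)$, and $G(x)=e^{-|x|^2}$. The support of the distribution $\hat u$ is denoted by $\operatorname{sp}u$. An *algebraic cone* is the set of common real zeros of a family of homogeneous polynomials.

Call $K$ *localized* if it is bounded, measurable, not almost everywhere zero, and $\int e^{a|x|}|K(x)|\,dx<\infty$ for some $a>0$. Then $\hat K$ is holomorphic for $|\operatorname{Im}\xi|<a$, and near the origin

$$\hat K=\sum_{k\ge0}P_k,\qquad P_k(\xi)=\frac{(-i)^k}{k!}\int(x\cdot\xi)^kK(x)\,dx\tag{2.1}$$

Not all $P_k$ vanish identically. Let $C_K$ be the algebraic cone of their common real zeros.

For $\sigma\in(0,\infty)^m$, let $V(\sigma)$ be the span of the translates of $K_{\sigma_1},\dots,K_{\sigma_m}$. The networks with at most $m$ distinct smoothing factors form the family $S_K^m=\bigcup_\sigma V(\sigma)$, and $S_K^\infty=\bigcup_m S_K^m$ is the full family 1.1. Park and Sandberg's family is $S_K^1$.

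If $u\in L^q$ and $K_{\sigma_i}*u=0$ for $i=1,\dots,m$, then

$$|(f*u)(0)|\le\|u\|_q\,\operatorname{dist}_p(f,V(\sigma)),\qquad f\in L^p\tag{2.2}$$

By the Hahn–Banach theorem, for each $f$ there is such a $u$ with $\|u\|_q\le1$ and $(f*u)(0)=\operatorname{dist}_p(f,V(\sigma))$. The equation $K_{\sigma_i}*u=0$ is equivalent to $\hat K(\sigma_i\,\cdot)\hat u=0$, so it forces $\hat K(\sigma_i\xi)=0$ on $\operatorname{sp}u$.

A closed set $E$ is *thin* if $u\in L^q$ and $\operatorname{sp}u\subset E$ imply $u=0$. Multiplying $\hat u$ by a function in $C_c^\infty$ keeps $u$ in $L^q$; we call this *cutting off*. The union of two thin sets is thin, as one sees by cutting off away from one of them.

The hyperplane $H=\{\xi_1=0\}$ is thin. Indeed, let $\operatorname{sp}u\subset H$ be compact, let $\psi\in C_c^\infty$ equal 1 near it, and set $\hat h_\epsilon(\xi)=\psi(\xi_1/\epsilon,\xi_2,\dots,\xi_r)$. Then $u=u*h_\epsilon$, while $\|h_\epsilon\|_p=C\epsilon^{1/q}\to0$.

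Our first lemma adapts known uniqueness theorems to possibly singular cones. The covering argument is that of Guo *et al.* (2023), and further sources are given in Section 3.

**Lemma 1.** *Let $1\le m\le r-1$, and suppose that either*

*(a) $m\ge\gamma$, or*

*(b) $m=r-2$ and $q\le(r^2-r+2)/2$.*

*Then every algebraic cone $T\subset\mathbb R^r$ of dimension at most $r-m$ is thin.*

**Proof.** If $q\le2$, an $L^q$ function with compact spectrum is in $L^2$, and the claim holds because $T$ has measure zero. Let $q>2$, and suppose that $0\ne u\in L^q$ and $\operatorname{sp}u\subset T$. Since $H$ is thin and $T=-T$, we may assume that $\operatorname{sp}u$ meets $\{\xi_1>0\}$.

The algebraic set $\{\omega\in\mathbb R^{r-1}:(1,\omega)\in T\}$ has dimension at most $r-1-m$. It is a finite disjoint union of smooth submanifolds, called strata, such that the closure of each adds only strata of lower dimension (Bochnak *et al.* 1998, Section 9.1). Among the strata containing a point $\omega$ with $\rho(1,\omega)\in\operatorname{sp}u$ for some $\rho>0$, choose one of largest dimension $d$. Its points are not in the closure of any other stratum of dimension at most $d$. After cutting off near $\rho(1,\omega)$ and permuting the last $r-1$ coordinates, we therefore have $u\ne0$ and

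$$\operatorname{sp}u\subset\Gamma=\{\rho(1,\eta,\phi(\eta)):\rho_0\le\rho\le\rho_1,\ \eta\in B\}$$

Here $\rho_0>0$, $B\subset\mathbb R^d$ is a closed cube, and $\phi$ is smooth near $B$ with values in $\mathbb R^k$, where $k=r-1-d\ge m$. If $d=0$, the variable $\eta$ is absent.

Let $\epsilon>0$ be small. For $\eta_0$ at distance at most $\epsilon$ from $B$ in the maximum norm, put

$$\Theta(\eta,\theta)=\theta-\phi(\eta_0)-\phi'(\eta_0)(\eta-\eta_0)$$

We claim that there is a $k\times k$ matrix $A$ such that

$$|\det A|=c\,\epsilon^{-\kappa},\qquad |A\,\Theta(\eta,\phi(\eta))|\le1\quad\text{for }|\eta-\eta_0|_\infty\le\epsilon\tag{2.3}$$

where $c,\kappa>0$ do not depend on $\epsilon$ or $\eta_0$, and

$$\kappa/q-d(1-2/q)\ge0\tag{2.4}$$

In case (a), or if $d=0$, take $A=c_1\epsilon^{-2}I$ with $c_1$ small. Taylor's formula gives 2.3 with $\kappa=2k$, and the left side of 2.4 equals $k-\gamma\ge0$.

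Otherwise we are in case (b) with $d=1$ and $k=r-2$. Choose an orthonormal basis $v_1,\dots,v_k$ of $\mathbb R^k$ with $\phi^{(j+1)}(\eta_0)\in\operatorname{span}(v_1,\dots,v_j)$ for each $j$. Then $v_j\cdot\Theta(\eta,\phi(\eta))=O(\epsilon^{j+1})$ uniformly, so the matrix with rows $c_1\epsilon^{-j-1}v_j$ satisfies 2.3. Here $\kappa=(r^2-r-2)/2\ge q-2$, which is 2.4.

Now fix smooth compactly supported functions $\psi,\chi,\beta$ with values in $[0,1]$ as follows. The function $\psi$ is supported in $(0,\infty)$ and equals 1 near $[\rho_0,\rho_1]$. The function $\chi$ is supported in $(-1,1)^d$, and its integer translates sum to 1. The function $\beta$ equals 1 on the ball of radius 2 in $\mathbb R^k$. Define $\hat h_\epsilon$ to be zero for $\xi_1\le0$, and for $\rho>0$ let

$$\hat h_\epsilon(\rho(1,\eta,\theta))=\sum_{\eta_0}\psi(\rho)\,\chi\!\left(\frac{\eta-\eta_0}{\epsilon}\right)\beta\big(A\,\Theta(\eta,\theta)\big)$$

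The sum is over the $O(\epsilon^{-d})$ points $\eta_0\in\epsilon\mathbb Z^d$ at distance at most $\epsilon$ from $B$, each with its own $A$ and $\Theta$. We have $0\le\hat h_\epsilon\le1$, and by 2.3, $\hat h_\epsilon=1$ near $\Gamma$. Hence $u=u*h_\epsilon$.

The map $\rho(1,\eta,\theta)\mapsto\rho(1,(\eta-\eta_0)/\epsilon,A\Theta(\eta,\theta))$ is linear, with determinant $\pm c\,\epsilon^{-d-\kappa}$. Each summand is one fixed test function composed with such a map. Its inverse Fourier transform therefore has a fixed $L^1$ norm, and its support has measure $O(\epsilon^{d+\kappa})$. Consequently,

$$\|h_\epsilon\|_1\le C\epsilon^{-d},\qquad\|h_\epsilon\|_2\le C\epsilon^{\kappa/2}$$

By Hölder's inequality and 2.4, $\|h_\epsilon\|_p\le\|h_\epsilon\|_1^{1-2/q}\|h_\epsilon\|_2^{2/q}\le C$. Since $h_\epsilon\to0$ in $L^2$, it follows that $h_\epsilon\to0$ weakly in $L^p$. Thus $u(x)=(u*h_\epsilon)(x)\to0$ for every $x$, a contradiction. ∎

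For $t\in(0,\infty)^m$, let $\Lambda(t)$ be the set of limits of convergent sequences $\xi^j\in\mathbb R^r$ for which there are positive $\epsilon_j\to0$ with

$$\hat K(\epsilon_jt_i\xi^j)=0\quad\text{for all }j\text{ and }i=1,\dots,m\tag{2.5}$$

This set is empty when $\int K\ne0$. The next lemma takes the place of the approximate identity.

**Lemma 2.** *Let $K$ be localized. If $\Lambda(t)$ is contained in a thin set, then $\operatorname{dist}_p(f,V(\epsilon t))\to0$ as $\epsilon\to0$, for every $f\in L^p$.*

**Proof.** Otherwise there are $\delta>0$, $\epsilon_j\to0$, and $u_j$ with $\|u_j\|_q\le1$, $(f*u_j)(0)\ge\delta$, and $K_{\epsilon_jt_i}*u_j=0$ for all $i$. We may assume that $u_j$ converges weakly to some $u$, and then $u\ne0$. If $\xi\notin\Lambda(t)$, some ball about $\xi$ misses $\operatorname{sp}u_j$ for all large $j$, since otherwise 2.5 would hold along a subsequence with $\xi^j\to\xi$. Thus $\operatorname{sp}u\subset\Lambda(t)$, a contradiction. ∎

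We next show that each additional smoothing factor removes one dimension from $\Lambda(t)$, apart from the cone $C_K$.

**Lemma 3.** *Let $K$ be localized. There are positive numbers $t_1=1,t_2,\dots,t_{r-1}$ such that for each $m\le r-1$,*

$$\Lambda(t_1,\dots,t_m)\subset C_K\cup T_m$$

*where $T_m$ is an algebraic cone of dimension at most $r-m$. Once $t_1,\dots,t_{m-1}$ are chosen, all but finitely many positive numbers can serve as $t_m$.*

**Proof.** Let $\mathcal O$ be the ring of convergent complex power series in $r$ variables. It is a Noetherian local domain of dimension $r$; let $\mathfrak n$ be its maximal ideal. Put $F_t(\xi)=\hat K(t\xi)\in\mathcal O$, and let $J$ be the ideal generated by all the $P_k$.

A prime ideal $\mathfrak p\not\supset J$ contains $F_t$ for only finitely many $t$. To see this, pick $P_k\notin\mathfrak p$. By Krull's intersection theorem, $P_k\notin\mathfrak p+\mathfrak n^N$ for some $N>k$. In the finite-dimensional space $\mathcal O/(\mathfrak p+\mathfrak n^N)$ we have $F_t=\sum_{l<N}t^lP_l$, which is a nonzero vector-valued polynomial in $t$.

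Let $\mathfrak a_m=(F_{t_1},\dots,F_{t_m})$. We choose the $t_m$ inductively so that

$$\dim\mathcal O/\mathfrak p\le r-m\quad\text{for every prime }\mathfrak p\supset\mathfrak a_m\text{ with }\mathfrak p\not\supset J\tag{2.6}$$

For $m=1$ this holds because $F_1\ne0$. Given $\mathfrak a_{m-1}$, choose $t_m$ so that $F_{t_m}$ lies in none of the finitely many minimal primes over $\mathfrak a_{m-1}$ that do not contain $J$. This excludes finitely many values. A prime $\mathfrak p$ as in 2.6 contains one of those minimal primes, and the containment is proper because $F_{t_m}\in\mathfrak p$. So the dimension drops by at least one, and 2.6 follows.

Let $\mathfrak p_1,\dots,\mathfrak p_n$ be all the minimal primes over $\mathfrak a_m$. (If there are none, then $\hat K(0)\ne0$ and $\Lambda$ is empty.) Let $\mathfrak p_l^*$ be the polynomial ideal generated by the lowest-degree homogeneous parts of the nonzero elements of $\mathfrak p_l$, and let $Z_l$ be its real zero set.

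If $\mathfrak p_l\supset J$, then $Z_l\subset C_K$. Otherwise we use the fact that $\mathbb C[\xi]/\mathfrak p_l^*$ is the associated graded ring of $\mathcal O/\mathfrak p_l$, and so has the same dimension (Matsumura 1986, Theorem 13.9). By 2.6, $Z_l$ then consists of the real points of a complex variety of dimension at most $r-m$, so $\dim Z_l\le r-m$. Let $T_m$ be the union of these latter cones.

It remains to show that $\Lambda(t_1,\dots,t_m)\subset\bigcup_l Z_l$. Let $\xi^j\to\xi$ satisfy 2.5, and fix a finite generating set for each $\mathfrak p_l$. Any product of one generator from each set lies in the radical of $\mathfrak a_m$, and so vanishes at $\epsilon_j\xi^j$ for large $j$. Hence, along a subsequence, all the generators of a single $\mathfrak p_l$ vanish at $\epsilon_j\xi^j$. If $F\in\mathfrak p_l$ has lowest part $F^*$ of degree $k$, then along that subsequence

$$F^*(\xi)=\lim_j\epsilon_j^{-k}F(\epsilon_j\xi^j)=0$$

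Thus $\xi\in Z_l$. ∎

Our first theorem characterizes the universal localized kernels and bounds the number of smoothing factors they need. The ratios of these factors can be fixed in advance, independently of the target and of $p$.

**Theorem 1.** *Let $K$ be localized, let $m$ satisfy the hypotheses of Lemma 1, and let $t=(t_1,\dots,t_m)$ be as in Lemma 3. The following are equivalent.*

1. *$S_K^\infty$ is dense in $L^p(\mathbb R^r)$.*
2. *$C_K$ is thin.*
3. *$\operatorname{dist}_p(f,V(\epsilon t))\to0$ as $\epsilon\to0$, for every $f\in L^p(\mathbb R^r)$.*
4. *$S_K^m$ is dense in $L^p(\mathbb R^r)$.*

**Proof.** If $C_K$ is thin, then so is $C_K\cup T_m$ by Lemma 1, and Lemmas 2 and 3 give statement 3. Clearly 3 implies 4, and 4 implies 1.

Suppose that $C_K$ is not thin, and choose a nonzero $u\in L^q$ with compact spectrum in $C_K$. The distribution $\hat u$ has some finite order $N$. It therefore annihilates every smooth function whose derivatives of order at most $N$ vanish on its support (Hörmander 1990, Theorem 2.3.3). In particular, $\Pi\hat u=0$ whenever $\Pi$ is a product of $N+1$ of the $P_k$, with repetitions allowed.

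Choose a product $\Pi$ of the $P_k$, possibly empty, with as many factors as possible subject to $\Pi\hat u\ne0$. Define $v$ by $\hat v=\Pi\hat u$. Then $v\in L^q$ because the spectrum is compact, $v\neq0$, and $P_k\hat v=0$ for every $k$.

For fixed $x$, the function

$$\sigma\mapsto(K_\sigma*v)(x)=(2\pi)^{-r}\big\langle\hat v,\ e^{ix\cdot\xi}\hat K(\sigma\xi)\big\rangle$$

extends holomorphically to a strip about the real axis. Its Taylor coefficients at 0 are $(2\pi)^{-r}\langle P_k\hat v,e^{ix\cdot\xi}\rangle=0$. Hence $K_\sigma*v=0$ for all $\sigma>0$, and by 2.2, $S_K^\infty$ is not dense. ∎

In two cases the condition $\int K\ne0$ can simply be omitted.

**Corollary 1.** *Let $K$ be localized. Then $S_K^1$ is dense in $L^p(\mathbb R^r)$ if $p\ge2-2/r$. If $K(x)=g(\|x\|)$ for some norm $\|\cdot\|$, then $S_K^1$ is dense for every $p\in(1,\infty)$.*

**Proof.** Let $P_k$ be the first nonzero term in 2.1. Since $\epsilon^{-k}\hat K(\epsilon\xi)\to P_k(\xi)$ locally uniformly, $\Lambda(1)\subset\{P_k=0\}$. If $p\ge2-2/r$, then $\gamma\le1$, and this cone is thin by Lemma 1.

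If $K=g(\|\cdot\|)$, integration in polar coordinates shows that $P_k(\xi)$ is a constant multiple of $\int_{\|x\|\le1}(x\cdot\xi)^kdx$. Hence $k$ is even, $P_k$ has no real zero other than possibly 0, and $\Lambda(1)\subset H$. In both cases Lemma 2 applies. ∎

We turn to kernels that need several factors. Let $1\le m\le r-2$ and $d=r-1-m$. For a polynomial map $\Phi:\mathbb R^d\to\mathbb R^m$ and a probability measure $\mu$ on $\mathbb R^d$, put

$$\Omega(y,z)=\int e^{i(y\cdot\eta+z\cdot\Phi(\eta))}\,d\mu(\eta),\qquad(y,z)\in\mathbb R^d\times\mathbb R^m\tag{2.7}$$

**Lemma 4.** *One can choose $\Phi$ and $\mu$ so that $\Omega\in L^q(\mathbb R^{r-1})$ in each of the following cases:*

*(a) $m<\gamma-\Delta_p$;*

*(b) $m=r-2$ and $q>(r^2-r+2)/2$;*

*(c) $m=1$ and $p<2-2/r$, with $\Phi(\eta)=|\eta|^2$.*

**Proof.** The integral $\int_0^1e^{i(x_1\eta+\cdots+x_n\eta^n)}d\eta$ belongs to $L^q(\mathbb R^n)$ for $n\ge2$ and $q>(n^2+n+2)/2$ (Arkhipov *et al.* 2004, Chapter 1). With $n=r-1$ this gives case (b).

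In the other cases $s=q/2-1$ is positive. Take $d\mu=\pi^{-d/2}e^{-|\eta|^2}d\eta$ and $\Phi_j(\eta)=\eta\cdot Q_j\eta$, with $Q_j$ real and symmetric, and write $Q(z)=\sum_j z_jQ_j$. In one variable,

$$\left|\pi^{-1/2}\int e^{iy\eta+i\lambda\eta^2-\eta^2}d\eta\right|=(1+\lambda^2)^{-1/4}\exp\left(-\frac{y^2}{4(1+\lambda^2)}\right)$$

Diagonalizing $Q(z)$ and integrating in $y$, we obtain

$$\|\Omega\|_q^q=C\int_{\mathbb R^m}\det\big(I+Q(z)^2\big)^{-s/2}dz\tag{2.8}$$

For $m=1$ and $Q_1=I$ this is finite when $(r-2)s>1$, which is case (c).

For case (a), choose the $Q_j$ independently at random, with density proportional to $e^{-\operatorname{tr}Q^2/2}$. Then $Q(z)$ has the same law as $|z|Q_1$. The eigenvalues of $Q_1$ have joint density proportional to $\prod_{j<l}|\lambda_j-\lambda_l|\,e^{-|\lambda|^2/2}$ (Anderson *et al.* 2010, Section 2.5). By symmetry it suffices to integrate over $|\lambda_1|\le\cdots\le|\lambda_d|$, where the product of differences is at most $\prod_l(2|\lambda_l|)^{l-1}$. Thus, for $R=|z|\ge2$, the expected value of the integrand in 2.8 is at most

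$$C\prod_{l=1}^d\int_{\mathbb R}(1+R^2\lambda^2)^{-s/2}|\lambda|^{l-1}e^{-\lambda^2/2}d\lambda\le C'(\log R)^d\,R^{-\sum_{l=1}^d\min(l,s)}$$

Multiplying the inequality in (a) by $q/2=1+s$ and subtracting $ms$ gives

$$m<ds-\sum_{l\ge1}\max(0,s-l)\le\sum_{l=1}^d\min(l,s)$$

Since the integrand is also bounded by 1, the integral 2.8 has finite expectation. It is therefore finite for some choice of the $Q_j$. ∎

The kernel in the next theorem must defeat every choice of $m$ smoothing factors with one uniform bound, although the factors may tend to zero, tend to infinity, or approach one another. It is built so that changing the factors only translates, by a bounded amount, certain cross sections of the common zero set of the dilates of $\hat K$.

**Theorem 2.** *Let $1<p<2$, and suppose that the function 2.7 belongs to $L^q(\mathbb R^{r-1})$. Let $\varphi$ be either $G$ or a real function in $C_c^\infty(\mathbb R^r)$ with nonzero integral. There is a real even polynomial $P$ such that, for the localized kernel $K=P(D)\varphi$, the family $S_K^{m+1}$ is dense in $L^p(\mathbb R^r)$, whereas*

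$$\inf_{v\in S_K^m}\|G-v\|_p>0$$

**Proof.** Let $\ell$ be a positive even integer with $\ell\ge\deg\Phi$. For $\xi=\rho(1,\eta,\theta)$, with $\rho\ne0$, $\eta\in\mathbb R^d$, and $\theta\in\mathbb R^m$, define

$$P(\xi)=\rho^\ell\left[1+\sum_{j=1}^m\big(\theta_j-\Phi_j(\eta)\big)(1+\rho^2)^j\right]\tag{2.9}$$

This extends to a nonzero real even polynomial in $\xi$. Hence $K$ is real and localized, and $\hat K=P\hat\varphi$.

Let $t_1,\dots,t_{m+1}$ be distinct and positive. If $\xi\notin H$ and $P(\epsilon t_i\xi)=0$ for all $i$, then the nonzero polynomial $1+\sum_{j=1}^m(\theta_j-\Phi_j(\eta))\tau^j$ has the $m+1$ distinct roots $\tau=1+\epsilon^2t_i^2\rho^2$, which is impossible. Since $\hat\varphi$ has no zeros near the origin, $\Lambda(t)\subset H$. By Lemma 2, $S_K^{m+1}$ is dense.

Now let $\sigma\in(0,\infty)^m$ be arbitrary. For $1\le\rho\le2$, define $b(\rho)\in\mathbb R^m$ by the polynomial identity

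$$1+\sum_{j=1}^mb_j(\rho)\tau^j=\prod_{i=1}^m\left(1-\frac{\tau}{1+\sigma_i^2\rho^2}\right)\tag{2.10}$$

Then $|b_j(\rho)|\le\binom mj$, so $|b(\rho)|\le2^m$ regardless of $\sigma$. Put

$$\xi(\rho,\eta)=\rho\big(1,\eta,\Phi(\eta)+b(\rho)\big),\qquad u(x)=\int_1^2\!\!\int e^{ix\cdot\xi(\rho,\eta)}\,d\mu(\eta)\,d\rho$$

By 2.9 and 2.10, $P(\sigma_i\xi(\rho,\eta))=0$ for every $i$. Fubini's theorem then gives $K_{\sigma_i}*u=0$.

Writing $x=(x_1,y,z)$, we have

$$u(x)=\int_1^2e^{i\rho x_1}\,e^{i\rho z\cdot b(\rho)}\,\Omega(\rho y,\rho z)\,d\rho$$

Only the second exponential depends on $\sigma$, and it has modulus one. By the Hausdorff–Young inequality in $x_1$, followed by Hölder's inequality on $[1,2]$,

$$\int|u(x)|^qdx_1\le2\pi\left(\int_1^2|\Omega(\rho y,\rho z)|^pd\rho\right)^{q/p}\le2\pi\int_1^2|\Omega(\rho y,\rho z)|^qd\rho$$

Integration in $(y,z)$ yields

$$\|u\|_q\le(2\pi)^{1/q}\|\Omega\|_q\tag{2.11}$$

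On the other hand, $\hat G(\xi)=\pi^{r/2}e^{-|\xi|^2/4}$, and so

$$(G*u)(0)=\int_1^2\!\!\int\hat G(\xi(\rho,\eta))\,d\mu\,d\rho\ \ge\ \pi^{r/2}\int e^{-(1+|\eta|+|\Phi(\eta)|+2^m)^2}d\mu(\eta)>0\tag{2.12}$$

The bounds in 2.11 and 2.12 do not involve $\sigma$. By 2.2, $\operatorname{dist}_p(G,V(\sigma))$ is bounded below by a positive constant independent of $\sigma$. ∎

For a concrete example, let $r\ge3$ and take $m=1$, $\ell=2$, and $\Phi(\eta)=|\eta|^2$. Then

$$P(\xi)=\xi_1^2+(1+\xi_1^2)(\xi_1\xi_r-\xi_2^2-\cdots-\xi_{r-1}^2)$$

and $K=P(D)G$ is a gaussian times a polynomial of degree four. With two smoothing factors, this kernel is universal in every $L^p$, $1<p<\infty$. With one, it is universal exactly when $p\ge2-2/r$.

Define $W(r,p)$ to be the least $m$ such that, for every localized $K$, density of $S_K^\infty$ in $L^p(\mathbb R^r)$ implies density of $S_K^m$.

**Theorem 3.** *Let $r\ge2$ and $1<p<\infty$.*

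1. *$W(r,p)=1$ if and only if $p\ge2-2/r$.*
2. *$W(r,p)\le r-1$. For $r\ge3$, equality holds if and only if $p<1+2/(r^2-r)$.*
3. *For $1<p<2$, $\lceil\gamma-\Delta_p\rceil\le W(r,p)\le\lceil\gamma\rceil$. In particular,*

$$W(r,p)=\left\lceil(r-1)\left(\frac2p-1\right)\right\rceil\qquad\text{for }\ \frac43\le p<2$$

*The same statements hold if $K$ is restricted to $C_c^\infty(\mathbb R^r)$, or to polynomial multiples of $G$.*

**Proof.** If $p\ge2-2/r$, Corollary 1 gives $W=1$. Otherwise $r\ge3$, and Lemma 4(c) and Theorem 2 give $W\ge2$.

Since $\gamma<r-1$, Theorem 1 always applies with $m=r-1$. Let $r\ge3$, and note that $p<1+2/(r^2-r)$ is equivalent to $q>(r^2-r+2)/2$. When this holds, Lemma 4(b) and Theorem 2 give $W\ge r-1$. When it fails, Theorem 1 applies with $m=r-2$.

For $1<p<2$, Theorem 1 applies with $m=\lceil\gamma\rceil$. For the lower bound put $m=\lceil\gamma-\Delta_p\rceil-1$. If $m\le0$ there is nothing to prove. Otherwise $1\le m\le r-2$ and $m<\gamma-\Delta_p$, so Lemma 4(a) and Theorem 2 give $W\ge m+1$.

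All the lower bounds come from Theorem 2, whose kernels can be taken in either restricted class. ∎

Exponential decay cannot be weakened to decay like $e^{-c|x|^\alpha}$ with $0<\alpha<1$, even for radial kernels. Let $\hat K$ be a radial bump function of Gevrey order $1/\alpha$ that is positive on $1<|\xi|<2$ and zero elsewhere. Then $K$ has this decay. Any $u\in L^q$ with $K_\sigma*u=0$ for all $\sigma$ has spectrum in $\{0\}$, so $S_K^\infty$ is dense in $L^p$.

However, the support of each $\hat K(\sigma_i\,\cdot)$ meets at most one of the shells $5^j\le|\xi|\le2\cdot5^j$, $j=0,\dots,m$. Any $m$ smoothing factors therefore miss one shell. Fix nonzero Schwartz functions $u_j$ with $\hat u_j\ge0$ supported in these shells. By 2.2,

$$\operatorname{dist}_p(G,S_K^m)\ge\min_j\frac{(G*u_j)(0)}{\|u_j\|_q}>0$$

so no finite number of smoothing factors suffices for this kernel.

## 3 Conclusions and Discussion

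For localized kernels, Theorem 3 determines completely when a shared smoothing factor is harmless, and it shows that the worst case over $p$ requires exactly $r-1$ factors. In $\mathbb R^4$, for example, the number needed is three for $1<p<7/6$, two for $7/6\le p<3/2$, and one for $p\ge3/2$. At $p=1$ it falls back to one, because density in $L^1$ forces $\int K\ne0$ and the approximate-identity argument then applies.

We have not determined the exact value of $W(r,p)$ throughout the range $1+2/(r^2-r)\le p<4/3$. There our bounds differ by at most $\lceil\Delta_p\rceil$, which is independent of $r$ and is at most one for $p\ge9/8$. The upper bound $\lceil\gamma\rceil$ is not always attained in this range, as the case $r=4$, $p=7/6$ shows.

The closest earlier study is Park and Sandberg (1993), which gives necessary and sufficient conditions for density of the family 1.1 in $L^1$ and in $L^2$. Theorem 1 gives such a condition for localized kernels for every $p\in(1,\infty)$. The need for several factors arises only strictly between those two exponents. Chen and Chen (1995) and Liao *et al.* (2003) weaken the conditions on the kernel for approximation on compact sets, where the obstruction found here does not arise. Kůrková and Kainen (2014) compare fixed and variable widths for gaussian kernels. Bui and Laugesen (2008) obtain spanning results for derivatives and differences of kernels, using lattice centroids and infinitely many scales. We know of no earlier work that counts the smoothing factors needed for universality.

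When the smoothing factors are fixed in advance, density becomes a problem of Wiener type. For general kernels and $1<p<2$, it is not determined by the zeros of $\hat K$ (Lev and Olevskii 2011). The uniqueness theorem of Agranovsky and Narayanan (2004) implies that the translates of any nonzero bounded compactly supported kernel span $L^p$ for $2-2/(r+1)\le p<\infty$. Corollary 1 and Theorem 3 show that allowing the one shared factor to vary lowers this exponent to exactly $2-2/r$. The use of several dilates to remove common zeros is familiar from the two-radii and three-squares theorems (Zalcman 1972; Berenstein and Taylor 1977). Lemma 3 applies that idea to tangent cones at the origin.

We claim no novelty for the harmonic analysis in Lemmas 1 and 4. For smooth manifolds of constant relative nullity, the exponent in Lemma 1(a) is due to Guo (1993) in codimension one and to Deodhar (2026) in higher codimension. The latter paper also uses stratification. The exponent in Lemma 1(b) is the one found for curves by Guo *et al.* (2023). Determinant integrals such as 2.8 appear in Mockenhaupt (1996), and the existence of suitable quadratic graphs for $q\le4$ is known from work of Cao, Li, Miao, and Pang described in Deodhar (2026).

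The new steps are the reduction of the network problem to cones of codimension $m$ in Theorem 1, and the kernel 2.9, which turns a polynomial graph in $\mathbb R^{r-1}$ into an obstruction valid for all choices of $m$ smoothing factors at once.
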